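# VISCOSITY ALGORITHM FOR SPLIT MONOTONE VARIATIONAL INCLUSIONS: UNBOUNDED OPERATORS AND THE SHARP RANGE OF THE VISCOSITY CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid, Irfan and Ahmad gave a strongly convergent iteration for common solutions of a split monotone variational inclusion, a variational inequality and countably many fixed point problems. Its limit is selected by $A-\theta f$, where $A\ge\bar\theta I$ is bounded and self-adjoint, $f$ is $\tau$-Lipschitz and $\theta\tau<\bar\theta$. We show that bounded orbits of the same iteration converge whenever $\theta\tau$ lies below both the essential spectrum of $A$ and the lower bound of $A$ along the solution set. This threshold is sharp. By adding an implicit step, we also admit a coercive monotone operator on a reflexive space, a lower semicontinuous convex function, and a split operator that is bounded only on that space. No Lagrange multiplier in the Hilbert space is required. For linear operators and $\theta\tau<\bar\theta$, convergence for all data is shown to be equivalent to sectoriality of the selection operator and, for a closed split operator, to boundedness in the energy norm.

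*Key words and phrases.* Viscosity method, split monotone variational inclusion, strong convergence, essential spectrum, sectorial operator.

*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 49J40.

## 1. Introduction

All spaces are real. The spaces $H_1,H_2,H_3$ are Hilbert spaces, and $C_1\subset H_1$ is nonempty, closed and convex. A mapping $g$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) if $\langle gx-gy,x-y\rangle\ge\alpha\|gx-gy\|^2$ for all $x,y$.

For a $\gamma$-ism mapping $B$ on $H_1$, the variational inequality problem asks for $x\in C_1$ with
$$\langle Bx,y-x\rangle\ge0\quad\text{for all }y\in C_1.\tag{1.1}$$
Let $g_i$ be $\alpha_i$-ism and $M_i$ maximal monotone on $H_i$, and put $Q_i=(I+\rho_iM_i)^{-1}(I-\rho_ig_i)$. For a bounded linear $D:H_1\to H_2$, Moudafi's split monotone variational inclusion [13] is
$$0\in g_1(x)+M_1(x),\qquad 0\in g_2(Dx)+M_2(Dx).\tag{1.2}$$
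Given nonexpansive mappings $S_j:C_1\to C_1$ and numbers $\lambda_j\in(0,1)$, the $W$-mappings of Shimoji and Takahashi [15] are
$$\mathbb V_{n,n+1}=I,\qquad \mathbb V_{n,j}=\lambda_jS_j\mathbb V_{n,j+1}+(1-\lambda_j)I,\qquad \mathbb W_n=\mathbb V_{n,1}.$$
Let $\Gamma_0$ be the set of common fixed points of the $S_j$ that solve (1.1) and (1.2). Farid, Irfan and Ahmad [7] considered the steps
$$\left.\begin{aligned}
z_n&=Q_1\big(x_n+\xi D^*(Q_2-I)Dx_n\big),\\
u_n&=P_{C_1}(z_n-\sigma_nBz_n),\\
v_n&=\delta_nu_n+(1-\delta_n)\mathbb W_nu_n,\\
p_n&=\mu_n\theta f(x_n)+\eta_nx_n+\big((1-\eta_n)I-\mu_nA\big)v_n
\end{aligned}\right\}\tag{1.3}$$
with $x_{n+1}=p_n$. In their work, $A\ge\bar\theta I$ is bounded and self-adjoint, $f$ is a $\tau$-contraction, and
$$0<\theta\tau<\bar\theta.\tag{1.4}$$
If $\Gamma_0\neq\emptyset$ and the control sequences are suitable, their Theorem 3.1 gives strong convergence to the point $\tilde x\in\Gamma_0$ with
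$$\langle(A-\theta f)\tilde x,y-\tilde x\rangle\ge0\quad\text{for all }y\in\Gamma_0.\tag{1.5}$$

Condition (1.4) comes from Marino and Xu [10], who extended Moudafi's viscosity method [12]. Yamada [17] allows any selection operator that is Lipschitz and strongly monotone on the range of the constraint mapping. Ogura and Yamada [14] treat nonstrictly convex selection in finite dimension. The conditions on the constraints and the control sequences have been relaxed considerably, for example by Aoyama and Kohsaka [1] and, for $W$-mappings, by Sulaver [16]. Both papers select by a contraction.

Unbounded selection operators appear in penalty and diagonal methods [3, 5, 18]. Those methods work with solutions that have a multiplier in $H_1$. Such a multiplier often fails to exist for differential operators, where it may be a measure. An operator that is Lipschitz and strongly monotone on a smaller Hilbert space can also be handled by working in that space. This changes the constraint steps and does not cover non-Hilbert or nonsmooth terms.

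We keep the steps (1.3) and ask what is really needed of $\theta$ and the linear operators. Theorem 3.1 below contains the theorem of [7] and extends it in three directions.

- **The constant $\theta$.** For bounded orbits of the unchanged iteration, $\bar\theta$ in (1.4) can be replaced by $\theta^*=\min\{\theta_\Gamma,\theta_{\rm ess}\}\ge\bar\theta$, defined in (2.3). This number can be arbitrarily larger than $\bar\theta$, and it cannot be increased (Corollary 3.1, Theorem 4.1).
- **The selection operator.** With one implicit step, it may be unbounded, nonlinear and nonsmooth, subject to the monotonicity and coercivity conditions (H1)–(H3). A linear maximal monotone operator with lower bound $\bar\theta>\theta\tau$ gives convergence for all constraints meeting its domain if and only if it is sectorial (Theorem 4.2).
- **The split operator.** A further split constraint may involve an operator that is bounded only in the energy norm, such as a gradient or a trace. For coercive bilinear forms and closed split operators this boundedness is necessary (Theorem 4.3).

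To our knowledge these results are new. Theorem 4.2 is a counterpart of Matolcsi's characterization of sectorial forms by Trotter's product formula [11]. Our treatment of the additional split operator follows the idea of mapping a form domain into a Hilbert space, as in Arendt and ter Elst [2]. We do not decide the case $\theta\tau=\theta^*$.

## 2. Preliminaries

From now on $\theta>0$ and $f:H_1\to H_1$ is $\tau$-Lipschitz. A mapping given only on $C_1$ is extended by $f\circ P_{C_1}$. We always assume:

1. $\mu_n\in(0,1)$, $\mu_n\to0$ and $\sum\mu_n=\infty$;
2. $0<\rho_i<2\alpha_i$, $\xi>0$ and $\xi\|D\|^2<1$;
3. $\eta_n\in[0,1]$ and $\limsup\eta_n<1$;
4. $\sigma_n>0$ and $0<\liminf\sigma_n\le\limsup\sigma_n<2\gamma$;
5. $\delta_n\in[0,1]$ and $\limsup\delta_n<1$.

The hypotheses of [7] imply these conditions. The letters $c,c',c_1,\dots$ denote positive constants independent of $n$.

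**Lemma 2.1** (see [4] for (a) and (b)).

(a) *Let $g$ be $\alpha$-ism, $M$ maximal monotone and $0<\rho<2\alpha$. Then $Q=(I+\rho M)^{-1}(I-\rho g)$ is nonexpansive, its fixed points are the zeros of $g+M$, and*
$$\|Qx-y\|^2\le\|x-y\|^2-\Big(1-\frac{\rho}{2\alpha}\Big)\|x-Qx\|^2\qquad(y\in\operatorname{Fix}Q).$$

(b) *If $S$ is nonexpansive on a closed convex set, $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.*

(c) *If $t_n\in(0,1)$, $\sum t_n=\infty$ and $b_{n+1}\le(1-t_n)b_n+t_n\kappa$ for large $n$, then $\limsup b_n\le\kappa$.*

Part (c) follows by iterating $b_{n+1}-\kappa\le(1-t_n)(b_n-\kappa)$.

**Lemma 2.2** ([6, Chapter II]). *Let $V$ be a reflexive Banach space, $T:V\to V^*$ monotone and hemicontinuous, and $\psi$ proper, convex and lower semicontinuous on $V$. Suppose that, for some $y_0\in\operatorname{dom}\psi$,*
$$\frac{\langle Tx,x-y_0\rangle+\psi(x)}{\|x\|_V}\to\infty\qquad(\|x\|_V\to\infty).$$
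*Then some $x\in\operatorname{dom}\psi$ satisfies $\langle Tx,y-x\rangle+\psi(y)-\psi(x)\ge0$ for all $y\in V$.*

Let $T_n$ be the mapping $x_n\mapsto v_n$ in (1.3). The estimate for $\mathbb W_n$ in the next proof is that of [16, Theorem 3.1].

**Lemma 2.3.** *Fix $y\in\Gamma_0$ and put $\Delta_n(x)=\|x-y\|^2-\|T_nx-y\|^2$.*

(a) *There is $c$ such that $\|x-T_nx\|^2\le c\,\Delta_n(x)$ for all $x$ and all large $n$.*

(b) *If $n_k\to\infty$, $x^k\rightharpoonup x$ and $\Delta_{n_k}(x^k)\to0$, then $x\in\Gamma_0$.*

*Proof.* Write
$$x'=x+\xi D^*(Q_2-I)Dx,\quad z=Q_1x',\quad u=P_{C_1}(z-\sigma_nBz),\quad h_j=S_j\mathbb V_{n,j+1}u-u.$$
The numbers $d_j=\|u-y\|^2-\|\mathbb V_{n,j}u-y\|^2$ satisfy $d_{n+1}=0$ and
$$d_j\ge\lambda_jd_{j+1}+\lambda_j(1-\lambda_j)\|h_j\|^2.$$
Since $Q_2$ is nonexpansive and fixes $Dy$, we have $2\langle Dx-Q_2Dx,Dx-Dy\rangle\ge\|Dx-Q_2Dx\|^2$. Together with Lemma 2.1(a), these facts give, for large $n$,
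$$\begin{aligned}
\Delta_n(x)\ge{}&\xi(1-\xi\|D\|^2)\|Dx-Q_2Dx\|^2+\Big(1-\frac{\rho_1}{2\alpha_1}\Big)\|x'-z\|^2\\
&+\Big(1-\frac{\sigma_n}{2\gamma}\Big)\|z-u\|^2+(1-\delta_n)\sum_{j=1}^n\lambda_1\cdots\lambda_j(1-\lambda_j)\|h_j\|^2.
\end{aligned}\tag{2.1}$$
As $T_nx-u=(1-\delta_n)\lambda_1h_1$, this proves (a).

In (b), pass to a subsequence with $\sigma_{n_k}\to\sigma\in(0,2\gamma)$. By (2.1), the points $x',z,u$ built from $x^k$ converge weakly to $x$. The vectors $Dx^k-Q_2Dx^k$, $x'-Q_1x'$ and $z-P_{C_1}(z-\sigma Bz)$ tend to zero. So does $S_ju-u$ for each fixed $j$, because $\|S_ju-u\|\le\|h_j\|+\|h_{j+1}\|$. Lemma 2.1(b) gives $x\in\Gamma_0$. □

An *elliptic form* is a pair $(V,a)$, where $V$ is a Hilbert space densely and continuously embedded in $H_1$, and $a$ is a bounded bilinear form on $V$ with
$$a(h,h)\ge c\|h\|_V^2,\qquad a(h,h)\ge\bar\theta\|h\|^2,\qquad\bar\theta>0.\tag{2.2}$$
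Let $A_s$ be the self-adjoint operator in $H_1$ associated with the symmetric part of $a$ [9, Chapter VI]. For a nonempty set $\Gamma\subset V$, define
$$\begin{gathered}
\theta_\Gamma=\inf\{a(h,h):h\in\operatorname{span}(\Gamma-\Gamma),\ \|h\|=1\},\\
\theta_{\rm ess}=\inf\operatorname{spec}_{\rm ess}(A_s),\qquad\theta^*=\min\{\theta_\Gamma,\theta_{\rm ess}\},
\end{gathered}\tag{2.3}$$
where $\inf\emptyset=\infty$. For a bounded self-adjoint $A\ge\bar\theta I$ we use $V=H_1$ and $a(x,y)=\langle Ax,y\rangle$.

The next lemma is a finite-rank version of the Finsler–Hestenes argument for quadratic forms [8].

**Lemma 2.4.** *If $0\le t<\theta^*$, there is a bounded operator $K:V\to H_1$ of finite rank, constant on $\Gamma$, such that*
$$a(h,h)-t\|h\|^2+\|Kh\|^2\ge c\|h\|_V^2\qquad(h\in V).$$

*Proof.* Choose $t<t_1<t_2<\theta^*$. The operator $R=((t_2I-A_s)_+)^{1/2}$ has finite rank, and $a(h,h)+\|Rh\|^2\ge t_2\|h\|^2$. Hence
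$$P(h):=a(h,h)+\|Rh\|^2-t_1\|h\|^2\ge(1-t_1/t_2)\,a(h,h),$$
so $P^{1/2}$ is an equivalent Hilbert norm on $V$.

Let $Y$ be the closure of $\operatorname{span}(\Gamma-\Gamma)$ in $V$. On $Y$ we have $P(y)-\|Ry\|^2\ge(1-t_1/t_2)a(y,y)$. Thus $\|Ry\|^2\le\kappa P(y)$ on $Y$ for some $\kappa\in(0,1)$. Let $\Pi$ be the $P$-orthogonal projection onto $Y$, and put $K=(1-\kappa)^{-1/2}R(I-\Pi)$. Then $K$ vanishes on $Y$, and
$$\|Rh\|^2\le\kappa^{-1}\|R\Pi h\|^2+\|Kh\|^2\le P(h)+\|Kh\|^2.$$
This says that $t_1\|h\|^2\le a(h,h)+\|Kh\|^2$. The left side of the asserted inequality is therefore at least $(1-t/t_1)a(h,h)$. □

## 3. Main Result

Let $V$ be a reflexive Banach space continuously embedded in $H_1$, and let $E:V\to H_3$ be bounded and linear. Put
$$\Gamma=\{x\in V\cap\Gamma_0:\ 0\in g_3(Ex)+M_3(Ex)\},\qquad |x|_E^2=\|x\|^2+\|Ex\|^2.$$
The set $\Gamma$ is closed and convex in $V$. Elements of $H_1$ act on $V$ through the inner product.

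**Theorem 3.1.** *Let $A$ be a bounded linear operator on $H_1$, let $G:V\to V^*$, and put $F=A-\theta f+G$. Assume conditions 1–5 and the following.*

(H1) *$G$ is monotone and hemicontinuous, $\varphi:V\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\Gamma\cap\operatorname{dom}\varphi\ne\emptyset$.*

(H2) *There are $d>0$ and a compact linear operator $K:V\to H_1$, constant on $\Gamma$, with*
$$\langle Fx-Fy,x-y\rangle+\|K(x-y)\|^2\ge d|x-y|_E^2\qquad(x,y\in V).$$

(H3) *For each $y\in V$,*
$$\frac{\langle Fx,x-y\rangle-d|x|_E^2-d\|Kx\|^2}{\|x\|_V}\to\infty\qquad(\|x\|_V\to\infty).$$

*Starting from $x_1\in V$, compute $p_n$ by (1.3), put $q_n=Q_3Ex_n$, and let $x_{n+1}\in\operatorname{dom}\varphi$ satisfy, for all $y\in V$,*
$$\begin{aligned}
&\langle x_{n+1}-p_n,y-x_{n+1}\rangle+\langle Ex_{n+1}-q_n,E(y-x_{n+1})\rangle\\
&\qquad+\mu_n\big(\langle Gx_{n+1},y-x_{n+1}\rangle+\varphi(y)-\varphi(x_{n+1})\big)\ge0.
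\end{aligned}\tag{3.1}$$
*Then the sequence is well defined and $|x_n-\tilde x|_E\to0$, where $\tilde x$ is the unique point of $\Gamma\cap\operatorname{dom}\varphi$ with*
$$\langle F\tilde x,y-\tilde x\rangle+\varphi(y)-\varphi(\tilde x)\ge0\quad\text{for all }y\in\Gamma.\tag{3.2}$$

*If the left side of (H2) is also at least $d'\|x-y\|_V^s$ for some $d'>0$ and $s\ge2$, then the averages*
$$\bar x_1=x_1,\qquad\bar x_{n+1}=(1-\mu_n)\bar x_n+\mu_nx_{n+1}$$
*converge to $\tilde x$ in the norm of $V$.*

*Proof.* The argument has five steps.

**Step 1. Problems (3.1) and (3.2) have unique solutions.** Fix $y_0\in\Gamma\cap\operatorname{dom}\varphi$. The operator $\hat Fx=Fx+K^*K(x-y_0)$ is strictly monotone and hemicontinuous, and it equals $F$ on $\Gamma$. Moreover $\langle\hat Fx,x-y_0\rangle\ge\langle Fx,x-y_0\rangle$, and $\varphi$ has a continuous affine minorant. By (H3), Lemma 2.2 applies to $\hat F$ and the sum of $\varphi$ and the indicator of $\Gamma$. This gives $\tilde x$, which is unique by strict monotonicity.

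Let $L=\|A\|+\theta\tau$, and choose $t\in(0,1]$ with $tL\le1$. Split $G$ as $tG+(1-t)G$. Using $G=F-(A-\theta f)$ in the first term and monotonicity in the second, we get
$$\langle Gx,x-y_0\r\rangle\ge t\langle Fx,x-y_0\rangle-\|x-y_0\|^2-c(1+\|x\|_V).$$
Since $\mu_n<1$, the strictly monotone operator $x\mapsto x-p_n+E^*(Ex-q_n)+\mu_nGx$ and the function $\mu_n\varphi$ satisfy the hypotheses of Lemma 2.2. Thus $x_{n+1}$ exists and is unique.

**Step 2. A one-step inequality.** Use Lemma 2.3 with $y=\tilde x$, and put
$$\begin{aligned}
a_n&=|x_n-\tilde x|_E^2,\qquad w_n=\eta_nx_n+(1-\eta_n)v_n,\\
\Psi(x)&=\langle Fx,x-\tilde x\rangle+\varphi(x)-\varphi(\tilde x),\\
r_n^2&=\Delta_n(x_n)+\|x_{n+1}-w_n\|^2+\|Ex_n-q_n\|^2+\|Ex_{n+1}-q_n\|^2.
\end{aligned}$$
Here and below $n$ is large. By convexity and Lemma 2.1(a),
$$\|w_n-\tilde x\|^2+\|q_n-E\tilde x\|^2\le a_n-(1-\eta_n)\Delta_n(x_n)-\Big(1-\frac{\rho_3}{2\alpha_3}\Big)\|Ex_n-q_n\|^2.$$
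Take $y=\tilde x$ in (3.1), and note that $p_n=w_n-\mu_n(Av_n-\theta f(x_n))$. The identity $2\langle x-w,x-y\rangle=\|x-y\|^2-\|w-y\|^2+\|x-w\|^2$ yields
$$a_{n+1}+2c_1r_n^2+2\mu_n\Psi(x_{n+1})\le a_n+2\mu_n\langle e_n,x_{n+1}-\tilde x\rangle,$$
where
$$e_n=A(x_{n+1}-v_n)-\theta\big(f(x_{n+1})-f(x_n)\big).$$
Lemma 2.3(a) gives
$$\|x_{n+1}-x_n\|+\|x_{n+1}-v_n\|\le c\,r_n.\tag{3.3}$$
Hence $\|e_n\|\le cLr_n$, and Young's inequality leads to
$$a_{n+1}+c_1r_n^2+2\mu_n\Psi(x_{n+1})\le a_n+c_2\mu_n^2a_{n+1}.\tag{3.4}$$

**Step 3. A substitute for the multiplier.** Write $\Psi=m+\ell$, where
$$\begin{aligned}
m(x)&=\langle Fx-F\tilde x,x-\tilde x\rangle+\|K(x-\tilde x)\|^2\ge d|x-\tilde x|_E^2,\\
\ell(x)&=\langle F\tilde x,x-\tilde x\rangle+\varphi(x)-\varphi(\tilde x)-\|K(x-\tilde x)\|^2.
\end{aligned}$$
The function $\ell$ is bounded below on bounded subsets of $V$. It is weakly sequentially lower semicontinuous because $K$ is compact. It is nonnegative on $\Gamma$ by (3.2), because $K$ is constant there.

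Let $\beta=\min\{1/2,d/4\}$ and $\chi=\Psi-\beta m$. Then $\chi\ge\ell$, and
$$\chi(x)\ge(1-\beta)\langle Fx,x-\tilde x\rangle-2\beta\|Kx\|^2-c(1+\|x\|_V).$$
Since $2\beta\le(1-\beta)d$, condition (H3) shows that $\chi(x)\to\infty$ as $\|x\|_V\to\infty$.

We claim that for each $\varepsilon>0$ there is $N$ such that
$$\chi(x_{n+1})+Nr_n^2\ge-\varepsilon\qquad(n\ge N).\tag{3.5}$$
Otherwise there are $n_k\to\infty$ with $\chi(x_{n_k+1})+kr_{n_k}^2<-\varepsilon$. The points $x_{n_k+1}$ are then bounded in $V$. So $\chi(x_{n_k+1})$ is bounded below, and $r_{n_k}\to0$.

By reflexivity we may assume that $x_{n_k+1}\rightharpoonup x$ in $V$. By (3.3) and the definition of $r_n$,
$$x_{n_k}\rightharpoonup x\ \text{ in }H_1,\qquad Ex_{n_k}\rightharpoonup Ex,\qquad Ex_{n_k}-Q_3Ex_{n_k}\to0.$$
Lemmas 2.3(b) and 2.1(b) give $x\in\Gamma$. Therefore
$$0\le\ell(x)\le\liminf_k\chi(x_{n_k+1})\le-\varepsilon,$$
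a contradiction. This proves (3.5).

**Step 4. Convergence of $\{x_n\}$.** Fix $\varepsilon>0$. For large $n$ we have $2N\mu_n\le c_1$ and $c_2\mu_n\le\beta d$. Inserting (3.5) into (3.4) and using $m(x_{n+1})\ge da_{n+1}$, we obtain
$$a_{n+1}+\beta\mu_nm(x_{n+1})\le a_n+2\varepsilon\mu_n.\tag{3.6}$$
In particular, $(1+\beta d\mu_n)a_{n+1}\le a_n+2\varepsilon\mu_n$. Lemma 2.1(c) gives $\limsup a_n\le2\varepsilon/(\beta d)$. As $\varepsilon$ is arbitrary, $a_n\to0$.

**Step 5. Convergence of the averages.** Under the additional hypothesis, put $b_n=a_n+\beta d'\|\bar x_n-\tilde x\|_V^s$. Convexity and (3.6) give
$$b_{n+1}\le(1-\mu_n)b_n+\mu_n(a_n+2\varepsilon)$$
for large $n$. By Step 4 and Lemma 2.1(c), $b_n\to0$. □

The first consequence concerns the iteration of [7] without any change. Here $\theta^*$ is computed for $\Gamma=\Gamma_0$.

**Corollary 3.1.** *Let $A\ge\bar\theta I$ be bounded and self-adjoint, with $\bar\theta>0$. Let $\Gamma_0\neq\emptyset$ and $\theta\tau<\theta^*$. Then (1.5) has a unique solution $\tilde x$, and every bounded sequence generated by (1.3) with $x_{n+1}=p_n$ converges strongly to $\tilde x$. All such sequences are bounded if $C_1$ is bounded, or if*
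$$\limsup_{\|x\|\to\infty}\frac{\theta\|f(x)\|}{\|x\|}<\bar\theta.\tag{3.7}$$

*Proof.* The operator $A-\theta f$ is Lipschitz and strongly monotone on $\Gamma_0$, so (1.5) has a unique solution. Take $V=H_1$, $H_3=\{0\}$, $G=0$ and $\varphi=0$. Then (3.1) reads $x_{n+1}=p_n$. Lemma 2.4 with $t=\theta\tau$ gives (H2), and (3.7) gives (H3) for small $d$. This settles the case (3.7).

For a bounded orbit, choose a closed ball $U$ containing the orbit and $\tilde x$. Replacing $f$ by $f\circ P_U$ changes neither of them and ensures (3.7).

Finally, if $C_1$ is bounded, then $v_n\in C_1$ gives $\|x_{n+1}\|\le(\eta_n+\mu_n\theta\tau)\|x_n\|+c$. The orbit is bounded by conditions 1 and 3. □

Condition (1.4) implies both $\theta\tau<\theta^*$ and (3.7). Thus Corollary 3.1 contains [7, Theorem 3.1]. In the larger range, $A-\theta f$ need not be monotone on $C_1$.

**Corollary 3.2.** *Let $(V,a)$ be an elliptic form, $E:V\to H_3$ bounded and linear, and $\Gamma\ne\emptyset$. Assume $\theta\tau<\theta^*$ and (3.7). Starting from $x_1\in V$, compute $v_n$ by (1.3) and determine $x_{n+1}\in V$ from*
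$$\begin{aligned}
&\langle x_{n+1},y\rangle+\langle Ex_{n+1},Ey\rangle+\mu_na(x_{n+1},y)\\
&\qquad=\langle\mu_n\theta f(x_n)+\eta_nx_n+(1-\eta_n)v_n,y\rangle+\langle Q_3Ex_n,Ey\rangle\qquad(y\in V).
\end{aligned}\tag{3.8}$$
*Then $|x_n-\tilde x|_E\to0$ and $\|\bar x_n-\tilde x\|_V\to0$, where $\tilde x\in\Gamma$ is the unique solution of*
$$a(\tilde x,y-\tilde x)\ge\theta\langle f(\tilde x),y-\tilde x\rangle\quad\text{for all }y\in\Gamma.\tag{3.9}$$

*Proof.* Take $A=0$, $\varphi=0$ and $Gx=a(x,\cdot)$. Lemma 2.4 gives (H2) and its strengthened form with $s=2$. By (2.2) and (3.7),
$$\langle Fx,x-y\rangle\ge c\|x\|_V^2-c'(1+\|x\|_V)$$
for each fixed $y$. This gives (H3) for small $d$. □

**Corollary 3.3.** *Let $A$ and $f$ satisfy (1.4), with $A\ge\bar\theta I$ bounded. Let $\varphi:H_1\to(-\infty,\infty]$ be convex, lower semicontinuous and finite at some point of $\Gamma_0$. Then the iteration (1.3) with $x_{n+1}=\operatorname{prox}_{\mu_n\varphi}(p_n)$ converges strongly to the solution of (3.2) for $F=A-\theta f$ and $\Gamma=\Gamma_0$.*

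*Proof.* Take $V=H_1$, $H_3=\{0\}$, $G=K=0$ and $d=(\bar\theta-\theta\tau)/2$. □

No qualification condition links $\varphi$ and $\Gamma_0$ in Corollary 3.3. Theorem 3.1 also covers non-Hilbert terms. For example, let $\Omega$ be a bounded domain, $p\ge2$, $H_1=L^2(\Omega)$ and $V=W_0^{1,p}(\Omega)$. If $A,f$ are as in Corollary 3.3, $G=-\Delta_p$ and $E=0$, then (H2) and (H3) hold with $K=0$, and one may take $s=p$.

## 4. Sharpness of the Hypotheses

In this section the control sequences and all numerical constants are fixed. The word *data* refers to $f$, the starting point, and the sets and operators defining the constraints, other than those fixed in each statement. Unless specified otherwise, $C_1=H_1$, $S_j=I$, and $B,D,g_i,M_i$ are zero.

**Theorem 4.1.** *Let $A\ge\bar\theta I$ be bounded and self-adjoint, with $\bar\theta>0$.*

(a) *For any constraints with $\Gamma_0\neq\emptyset$ and $\theta\tau>\theta_\Gamma$, there is a bounded $\tau$-Lipschitz $f$ for which (1.5) has infinitely many solutions.*

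(b) *Let the only constraint be $Dx=0$, with $D$ compact. Suppose that $\theta_{\rm ess}<\min\{\theta\tau,\theta_\Gamma\}$ and that $\mu_n(\|A\|+\theta\tau)<1-\xi\|D\|^2$ for all $n$. Then there is a bounded $\tau$-Lipschitz $f$ for which (1.5) has a unique solution, but some orbit of (1.3) with $x_{n+1}=p_n$ does not converge strongly.*

The step condition in (b) holds after discarding finitely many $\mu_n$. With this proviso, for every $A$ and every compact $D$, the conclusion of Corollary 3.1 fails for some $f$ as soon as $\theta\tau>\theta^*$.

*Proof.* (a) Let $Y$ be the closed span of $\Gamma_0-\Gamma_0$. The spectrum of $P_YA|_Y$ has minimum $\theta_\Gamma$. So the open cone
$$\{h\in Y:\|P_YAh\|<\theta\tau\|h\|\}$$
is nonempty. The positive multiples of $\Gamma_0-\Gamma_0$ are dense in $Y$. Hence there are distinct $x,y\in\Gamma_0$ whose difference lies in this cone.

Put $\theta f=P_YAP_{[x,y]}$. This $f$ is bounded and $\tau$-Lipschitz. At each point of the segment $[x,y]$, the value of $A-\theta f$ is orthogonal to $Y$. All these points solve (1.5).

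(b) Here $M_2$ is the normal cone of $\{0\}$, and $v_n=(I-\xi D^*D)x_n$. Choose $\lambda$ and $\kappa$ with
$$\theta_{\rm ess}<\lambda<\lambda+\kappa<\min\{\theta\tau,\theta_\Gamma\}.$$
The spectral projection $\Pi$ of $A$ for $[0,\lambda]$ has infinite rank. Let $U$ be the closed unit ball and put $\theta f=(A+\kappa I)\Pi P_U$. Then $A-\theta f$ is strongly monotone on $\ker D$, and $0$ is the only solution of (1.5). The iteration is
$$x_{n+1}=x_n-(1-\eta_n)\xi D^*Dx_n-\mu_n\big(Av_n-\theta f(x_n)\big).\tag{4.1}$$
A strong limit $x$ must satisfy $Dx=0$. Projecting (4.1) onto $\ker D$ and using $\sum\mu_n=\infty$ shows that $x$ solves (1.5). Thus $x=0$.

Suppose that every orbit converges strongly. The closed sets $\{x_1:\|x_n\|\le1\text{ for }n\ge N\}$, $N\ge1$, then cover $H_1$. By Baire's theorem, one of them has interior. By the step condition, each step (4.1) is a small Lipschitz perturbation of an invertible linear operator, hence a homeomorphism. So there is a ball of values $x_N$ whose subsequent orbits stay in $U$.

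On $U$, step (4.1) is a linear operator $L_n$. It follows that $\sup_n\|L_n\cdots L_N\|<\infty$. However, $L_j$ differs by a compact operator from $I+\mu_j((A+\kappa I)\Pi-A)$, which equals $(1+\kappa\mu_j)I$ on the range of $\Pi$. Testing on an orthonormal sequence in that range gives
$$\|L_n\cdots L_N\|\ge\prod_{j=N}^n(1+\kappa\mu_j)\to\infty,$$
a contradiction. □

The remaining two theorems use one construction. Let $Z_1,Z_2,\dots$ be closed convex subsets of a Hilbert space, each containing $0$. For a nonnegative sequence $\epsilon=(\epsilon_k)$ with $\sum\epsilon_k<1/\alpha$, put
$$N_\epsilon=\sum_k\epsilon_k(I-P_{Z_k}).$$
This mapping is $\alpha$-ism, since each $I-P_{Z_k}$ is firmly nonexpansive. Its zeros form the set $\bigcap_{\epsilon_k>0}Z_k$. Also $\|N_\epsilon x-N_{\epsilon'}x\|\le\|\epsilon-\epsilon'\|_{\ell^1}\|x\|$.

**Lemma 4.1.** *Let $x_n(\epsilon)\in H_1$ depend continuously on such $\epsilon\in\ell^1$ for each $n$. Suppose that $y_k$ is a strong cluster point of $\{x_n(\epsilon)\}$ whenever $\epsilon$ has support $\{1,\dots,k\}$. Then there are an $\epsilon$ with all entries positive and indices $n_1<n_2<\cdots$ such that $x_{n_k}(\epsilon)-y_k\to0$.*

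*Proof.* Having chosen $\epsilon_1,\dots,\epsilon_k$, take $n_k>n_{k-1}$ with $\|x_{n_k}-y_k\|<1/k$ for the truncated sequence. By continuity, this inequality persists when a tail of sum at most some $t_k>0$ is added. It suffices to choose, at each stage,
$$0<\epsilon_j\le2^{-j}\min\{1/(2\alpha),t_1,\dots,t_{j-1}\}.\qquad\square$$

**Theorem 4.2.** *Let $\mathcal A$ be a single-valued linear maximal monotone operator in $H_1$, with $\langle\mathcal Ax,x\rangle\ge\bar\theta\|x\|^2$ and $\theta\tau<\bar\theta$. Consider*
$$x_1\in\operatorname{dom}\mathcal A,\qquad x_{n+1}=(I+\mu_n\mathcal A)^{-1}\big(\mu_n\theta f(x_n)+\eta_nx_n+(1-\eta_n)v_n\big).$$
*The following are equivalent.*

(a) *$\mathcal A$ is sectorial, that is, $\langle\mathcal Ax,y\rangle^2\le c\langle\mathcal Ax,x\rangle\langle\mathcal Ay,y\rangle$ on $\operatorname{dom}\mathcal A$.*

(b) *$\{x_n\}$ converges strongly for all data with $\Gamma_0\cap\operatorname{dom}\mathcal A\ne\emptyset$.*

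(c) *$\{x_n\}$ converges weakly for all such data.*

*Proof.* The domain of $\mathcal A$ is dense. Let $V$ be its completion in the Hilbert norm $\|x\|_V=\langle\mathcal Ax,x\rangle^{1/2}$, and let $j:V\to H_1$ be the continuous extension of the inclusion.

Assume (a). Then $\langle\mathcal Ax,y\rangle$ extends to a bounded form $a$ on $V$, and $a(x,v)=\langle\mathcal Ax,jv\rangle$ for $x\in\operatorname{dom}\mathcal A$. If $jv=0$, density gives $a(v,v)=0$. So $j$ is injective and $(V,a)$ is an elliptic form. The iteration is (3.8) with $H_3=\{0\}$, and Corollary 3.2 gives (b). Clearly (b) implies (c).

Now suppose that (a) fails. We construct an orbit with two cluster points.

**Step 1. The half-spaces.** The continuous functionals $v\mapsto\langle\mathcal Ax,jv\rangle$ on $V$, with $x\in\operatorname{dom}\mathcal A$ and $\|x\|_V\le1$, are not uniformly bounded. By the Banach–Steinhaus theorem, there is a unit vector $e\in V$ for which $x\mapsto\langle\mathcal Ax,je\rangle$ is discontinuous in $\|\cdot\|_V$. In particular $je\neq0$, and the hyperplane
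$$\{x\in\operatorname{dom}\mathcal A:\langle\mathcal Ax,je\rangle=1\}$$
is dense in $V$.

Let $s_k$ be alternately $1/3$ and $2/3$. Choose $y_k$ in this hyperplane with $\|y_k-s_ke\|_V\to0$. Put $b=je/\|je\|^2$ and $\nu_k=\mathcal Ay_k-b$. Then
$$\langle\nu_k,je\rangle=0,\qquad\langle\nu_k,y_k\rangle=s_k^2-s_k+o(1)\to-\tfrac29.$$
For fixed $k$, we also have $\langle\nu_k,y_l\rangle\to0$ as $l\to\infty$. After passing to a subsequence that preserves the alternation, each half-space
$$Z_k=\{x:\langle\nu_k,x-y_k\rangle\ge0\}$$
therefore contains $0$ and all $y_l$ with $l\ge k$. Take $\theta f\equiv b$, $x_1=0$ and $B=N_\epsilon$, with $\alpha=\gamma$. Note that $0\in\Gamma_0$.

**Step 2. If $\epsilon$ has support $\{1,\dots,k\}$, then $x_n\to y_k$.** In this case $By_k=0$. Put
$$t_n=(1-\eta_n)\sigma_n,\qquad w_n=x_n-t_nBx_n,\qquad a_n=\|x_n-y_k\|^2,$$
$$r_n^2=\langle Bx_n,x_n-y_k\rangle+\|x_{n+1}-w_n\|^2.$$
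For large $n$, the numbers $t_n$ lie in a compact subset of $(0,2\gamma)$. The quantity $\langle Bx_n,x_n-y_k\rangle$ dominates both $\gamma\|Bx_n\|^2$ and $\epsilon_k\operatorname{dist}(x_n,Z_k)^2$. Hence $\operatorname{dist}(x_{n+1},Z_k)\le cr_n$, and
$$\|w_n-y_k\|^2\le a_n-t_n(2-t_n/\gamma)\langle Bx_n,x_n-y_k\rangle.$$
By the definition of $Z_k$,
$$\langle\mathcal Ax_{n+1}-b,x_{n+1}-y_k\rangle\ge\bar\theta a_{n+1}-\|\nu_k\|\operatorname{dist}(x_{n+1},Z_k).$$
Multiply $x_{n+1}-w_n+\mu_n(\mathcal Ax_{n+1}-b)=0$ by $2(x_{n+1}-y_k)$. The preceding estimates give
$$(1+2\bar\theta\mu_n)a_{n+1}\le a_n-c_1r_n^2+c_2\mu_nr_n\le a_n+c_3\mu_n^2.$$
By Lemma 2.1(c), $a_n\to0$.

**Step 3. Conclusion.** Lemma 4.1 provides an $\epsilon$ for which both $je/3$ and $2je/3$ are strong cluster points of the orbit. Thus (c) fails. □

For instance, $\bar\theta I+d/dt$ on $L^2(\mathbb R)$ is not sectorial. So a positive lower bound alone does not suffice for unbounded operators.

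**Theorem 4.3.** *Let $(V,a)$ be an elliptic form and $\theta\tau<\bar\theta$. Let $E$ be a closed linear operator from $H_1$ to $H_3$ such that $X=V\cap\operatorname{dom}E$ is dense in $V$. Replace $V$ by $X$ in the definition of $\Gamma$ and in the iteration (3.8). The following are equivalent.*

(a) *$\|Ex\|\le c\|x\|_V$ on $X$.*

(b) *For all data for which (3.9) has a solution $\tilde x$, the iterates converge to $\tilde x$ strongly in $H_1$.*

(c) *For all such data, the iterates converge to $\tilde x$ weakly in $H_1$.*

*Proof.* The space $X$ is a Hilbert space for $(\|x\|_V^2+\|Ex\|^2)^{1/2}$. So (3.8) is uniquely solvable by the Lax–Milgram theorem, and its solution depends continuously on the right side. Under (a), closedness and density give $X=V$, and Corollary 3.2 yields (b). Clearly (b) implies (c).

Suppose that (a) fails. By the uniform boundedness principle, there is $g\in H_3$ such that $x\mapsto\langle g,Ex\rangle$ is discontinuous on $X$ in $\|\cdot\|_V$. Since $E$ is closed, densely defined and nonzero, there is $u\in\operatorname{dom}E^*$ with $b:=E^*u\ne0$. Put
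$$Z_k=\{h\in H_3:k\langle u,h\rangle\le\langle g,h\rangle\}.$$
Take $\theta f\equiv b$, $x_1=0$ and $g_3=N_\epsilon$, with $\alpha=\alpha_3$. If all $\epsilon_k$ are positive, then $0\in\Gamma\subset\{x:\langle b,x\rangle\le0\}$. Thus $\tilde x=0$ solves (3.9).

Let $e\in V$ solve $a(e,\cdot)=\langle b,\cdot\rangle$. Then $e\ne0$. Suppose that $\epsilon$ has support $\{1,\dots,k\}$. The hyperplane
$$\{y\in X:\langle g,Ey\rangle=k(|\langle b,e\rangle|+1)\}$$
is dense in $V$. Every point $y$ of it sufficiently close to $e$ satisfies $Ey\in Z_1\cap\dots\cap Z_k$, so $Q_3Ey=Ey$. Testing (3.8) with $x_{n+1}-y$ gives
$$|x_{n+1}-y|_E^2+2\mu_na(x_{n+1}-e,x_{n+1}-y)\le|x_n-y|_E^2.$$
Since $\sum\mu_n=\infty$, we have $\liminf a(x_n-e,x_n-y)\le0$. Ellipticity then gives
$$\liminf_n\|x_n-e\|_V\le c\|y-e\|_V,$$
with $c$ independent of $y$. Letting $y\to e$ in $V$, we see that $e$ is a cluster point of the orbit.

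Apply Lemma 4.1 with $y_k=e$ for all $k$. We obtain data whose solution is $0$ but whose orbit has the cluster point $e\neq0$. Thus (c) fails. □

## 5. Example

**Example 5.1.** Let $H_1=L^2(0,1)$, $V=H_0^1(0,1)$ and $a(x,y)=\int_0^1x'y'$, so that $\bar\theta=\pi^2$. Let $C_1=\{x\ge0\}$ and $S_jx=\min\{x,2+1/j\}$. Take $H_3=\mathbb R$ and $Ex=x(1/2)$, and let $M_3$ be the normal cone of $\{1\}$. The remaining constraint operators are zero. Put
$$f(x)=\tfrac12\max\{-2,\min\{x,2\}\},\qquad\tau=\tfrac12,\qquad\theta=\tfrac92\pi^2.$$
For all admissible control sequences and every $x_1\in V$, the iterates (3.8) converge in $L^2(0,1)$ to
$$\tilde x(t)=\sqrt2\,\sin\Big(\frac{3\pi}2\min\{t,1-t\}\Big),$$
and their averages $\bar x_n$ converge to $\tilde x$ in $H_0^1(0,1)$.

*Proof.* We have $\Gamma=\{x\in V:0\le x\le2,\ x(1/2)=1\}$, and this set contains $\tilde x$. Differences of its elements vanish at $0$, $1/2$ and $1$, so $\theta_\Gamma\ge4\pi^2$. The embedding $V\subset H_1$ is compact, so $\theta_{\rm ess}=\infty$. Hence $\theta\tau=9\pi^2/4<\theta^*$. Condition (3.7) holds because $f$ is bounded.

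Integration by parts on the two halves of the interval gives
$$a(\tilde x,h)-\theta\langle f(\tilde x),h\rangle=-3\pi h(1/2)\qquad(h\in V).$$
The right side vanishes on $\Gamma-\Gamma$. Thus $\tilde x$ solves (3.9), and Corollary 3.2 applies. □

In this example the selection operator is unbounded, $E$ is not even closable in $L^2$, and $\theta\tau$ exceeds $\bar\theta$. The multiplier is a Dirac mass and does not belong to $H_1$.
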